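\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\EP{\mathrm{EP}}
\def\LL{\mathcal{L}}

\begin{document}

\title{Optimal Exploration Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the computational complexity of optimal exploration in the multi-armed bandit with independent arms and a finite horizon.
Computing the Bayes-optimal value is PSPACE-complete, already for Bernoulli rewards.
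Unless $\mathrm{PSPACE}=\mathrm{BPP}$, no exploration potential, bonus, or index that can be evaluated in polynomial time yields a Bayes-optimal agent.
For general bounded rewards the hardness persists if we allow an inverse polynomial error.
In the other direction, for every fixed $\varepsilon>0$ we give a polynomial-time agent whose regret exceeds the Bayes-optimal regret by at most $\varepsilon$ times the minimax regret, for every prior with independent arms.
\end{abstract}

\section{Introduction}

A reinforcement learning agent has to decide how much reward to give up for information.
Most exploration strategies base this decision on a single quantity, such as
the information ratio~\citep{RV14},
the decision-estimation coefficient~\citep{FKQR21},
or exploration potential~\citep{Leike16}.
\citet{Leike16} tests exploration potential on Bernoulli bandits.
He asks whether it is the right quantity, whether minimizing it is the best way to explore, and how cheaply it can be computed.
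Behind these questions is a more basic one:
is there \emph{any} tractable quantity that trades off exploration and exploitation optimally?

For independent arms and geometric discounting the Gittins index is such a quantity~\citep{Gittins79}.
For a finite horizon~\citep{BJK56} the index theorem fails~\citep{BF85},
and dynamic programming takes time exponential in the number of arms.
This problem is commonly described as intractable.
However, the hardness results that we know of need additional features:
a general hidden state~\citep{PT87},
arms that change while they are not played~\citep{PT99},
or a separate exploration budget~\citep{MLG04}.
The known positive results leave a constant factor or require a limit.
Linear programming secures about half of the optimal reward~\citep{GM13},
Thompson sampling makes at most twice the optimal number of mistakes~\citep{SV26},
and confidence bounds are asymptotically Bayes-optimal for a fixed smooth prior~\citep{Lai87}.

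In this paper, we prove three results about $K$ independent arms and horizon $T$.
\begin{enumerate}[(i)]
\item Optimal exploration in Bernoulli bandits is PSPACE-complete (Theorem~\ref{thm:bernoulli}).
It is thus as hard as finite-horizon planning in an arbitrary POMDP.
\item For general rewards in $[0,1]$ it remains PSPACE-hard with an inverse polynomial error (Theorem~\ref{thm:gap}).
\item For every fixed $\varepsilon$, a polynomial-time agent comes within
$\varepsilon\min\{T,\sqrt{KT}\}$ of the Bayes-optimal regret (Theorem~\ref{thm:scheme}).
\end{enumerate}
So the problem has a polynomial-time approximation scheme on the scale of the minimax regret,
and it has no fully polynomial one unless $\mathrm{PSPACE}=\mathrm{BPP}$.

Our reduction passes through online stochastic matching, whose PSPACE-hardness is due to \citet{PPSW21}.
Like them we start from stochastic satisfiability,
but we need a different construction because all our arrivals have probability $1/2$.
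The approximation scheme builds on two known ideas:
relaxing a bandit to separately controlled arms~\citep{Whittle88,GM13},
and adapting only a constant number of times~\citep{BGK11,FLX18}.

For example, suppose that each arm either always pays or is close to a fair coin.
Then the best policy stays on an arm until it fails and moves on to a new one.
New arms are opened at random times, and it does not matter which.
Now change each prior slightly.
An arm becomes a little better for some remaining horizons and a little worse for others, and it can be opened only once.
The agent has to match arms to opening times without knowing which times will occur.
We show that every such matching problem arises in this way.

\section{Preliminaries and Notation}

A \emph{bandit problem} consists of a horizon $T$ and $K$ arms.
Arm $i$ has an unknown \emph{type}: a distribution on a finite subset of $[0,1]$, with mean $\theta_i$.
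The types are drawn independently from finitely supported priors.
At time step $t$ the agent pulls an arm $a_t$ and observes a reward drawn from its type.
The problem is \emph{Bernoulli} iff all rewards are $1$ (\emph{success}) or $0$ (\emph{failure}).
The input gives $T$ in unary and all other numbers as fractions in binary.

The \emph{value} $V(\pi)$ of a policy $\pi$ is its expected total reward, and $V^*:=\max_\pi V(\pi)$.
With $\theta^*:=\max_i\theta_i$, its \emph{regret} is $R(\pi):=T\,\EE\theta^*-V(\pi)$, and $R^*:=\min_\pi R(\pi)$.
The arms remain independent given the history $h_{<t}$.
The \emph{state} $s$ of an arm is its posterior, and $m(s)$ is its posterior mean.
The \emph{size} $N$ of a problem is the input length plus the number of states that single arms can reach in $T$ pulls.
For Bernoulli problems $N$ is polynomial in the input length.
An \emph{agent} is a randomized algorithm that maps a problem and a history to an arm.

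We use two published results.

\emph{Stochastic satisfiability.}
The variables of a CNF formula are set in order, some by a player (\emph{choice} variables) and the others by fair coins (\emph{chance} variables).
It is PSPACE-hard to distinguish formulas that the player can satisfy with probability $1$
from those that no strategy satisfies with probability above $1/2$.
This follows from the public-coin protocol of \citet{Shamir92} and the Cook--Levin theorem.
We may assume that clauses have at most three literals and that variables occur at most three times:
replace each occurrence by a new choice variable that is set at the end,
and tie each variable to its copies by a cycle of implications.

\emph{Minimax regret.}
For all types and all $T\geq K$, the algorithm MOSS has expected regret $O(\sqrt{KT})$~\citep{AB09}.

We also use an elementary inequality.
If $X_1,X_2,\ldots\geq0$ are adapted to a filtration $(\mathcal F_j)$ and
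$\EE[\sum_{i\geq j}X_i\mid\mathcal F_j]\leq b$ for all $j$, then
\begin{equation}\label{eq:square}
\EE\Big(\sum_jX_j\Big)^2
\leq2\,\EE\sum_jX_j\sum_{i\geq j}X_i
\leq2b\,\EE\sum_jX_j.
\end{equation}

\section{Optimal Exploration Potential}

\subsection{Definition}

\begin{definition}[Optimal Exploration Potential]
The \emph{optimal exploration potential} of a history is
\[
\EP^*(h_{<t}):=\min_\pi\EE^\pi\Big[\sum_{j=t}^T(\theta^*-\theta_{a_j})\Bigm|h_{<t}\Big].
\]
\end{definition}

This is the cost of learning that still lies ahead of the best possible agent.

\begin{remark}[Properties of $\EP^*$]\label{rem:properties}
~
\begin{enumerate}[(i)]
\item An agent that greedily minimizes the expectation of its immediate regret plus the next value of $\EP^*$ is Bayes-optimal.
\item At the empty history $\EP^*$ equals $T\,\EE\theta^*-V^*$.
By independence $\EE\theta^*$ is computable in polynomial time, so computing $\EP^*$ is equivalent to computing $V^*$.
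\item $V^*$ is computable in polynomial space.
\end{enumerate}
\end{remark}

For the last item, evaluate the Bellman recursion depth first, multiplying the value of each history by the probability of its rewards.
The depth is $T$, and all these products have a common denominator of polynomial length.

\subsection{Online Matching}

A \emph{matching problem} has $n$ items, $J$ offers, and weights $W(a,j)\geq0$.
Each offer is \emph{active} independently with probability $1/2$, and the offers are revealed in order.
An active offer $j$ may be matched at once with one unused item $a$, which pays $W(a,j)$.
We write $M(\sigma)$ for the expected pay of a strategy $\sigma$ and $M^*$ for its maximum.
Matches of weight $0$ never help.

\begin{lemma}[Hardness of Matching]\label{lem:matching}
Given a matching problem with weights at most $1000$, a number $M_0$, and an inverse polynomial $\delta>0$,
it is PSPACE-hard to distinguish $M^*\geq M_0+\delta$ from $M^*\leq M_0-\delta$.
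\end{lemma}
\begin{proof}
We turn a formula into a graph whose vertices are the items.
Each variable $x$ gives a \emph{group} of two vertices $x,\neg x$.
Each clause gives a group with one vertex per literal.
Groups are cliques, and each clause vertex is also joined to the variable vertex of the opposite literal.
All degrees are between $1$ and $4$.

Let $g$ be the number of groups and $e(S)$ the number of edges inside a vertex set $S$.
If $S$ has $j_1,\ldots,j_g$ vertices in the groups and contains $e'$ edges between groups, then
\[
\Pi(S):=g-|S|+2e(S)=\sum_{i=1}^g(j_i-1)^2+2e'.
\]
So $\Pi(S)=0$ iff $S$ consists of an assignment and one true literal from each clause, and otherwise $\Pi(S)\geq1$.

Order the vertices $x_1,\neg x_1,x_2,\neg x_2,\ldots$, followed by the clause vertices.
Call $x_i$ a \emph{chance vertex} if it is a chance variable; all other vertices are \emph{choice vertices}.
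Build $S$ in this order, keeping each chance vertex with probability $1/2$ and each choice vertex at will.
The least possible $\EE\,\Pi(S)$ is $0$ for yes-instances and at least $1/2$ for no-instances.

The offers come in three stages, which we describe from last to first.
All weights not mentioned are $0$, and we exclude matches of weight $0$.

\emph{Stage 3} has one offer for each edge $e_1,e_2,\ldots$
Let $d_j\leq6$ be the number of earlier edges that meet $e_j$, and put
\[
w_j:=2^{d_j+2},\qquad
u_a(j):=\tfrac12\sum_{i\geq j:\ a\in e_i}w_i,\qquad
u_a:=u_a(1)\in[2,512].
\]
Offer $j$ pays $u_a(j+1)+w_j$ for an endpoint $a$ of $e_j$.
Charge a strategy $w_j$ for each unused endpoint that it leaves unmatched when offer $j$ is active.
Then the pay so far, plus the charges so far, plus $\sum_{a\text{ unused}}u_a(j)$ is a martingale.
Hence a set $U$ of items is worth $\sum_{a\in U}u_a-\lambda(U)$ in this stage, where $\lambda(U)$ is the least expected charge.

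We have $0\leq\lambda\leq512n$.
The function $\lambda$ is monotone, because a strategy can pretend to own additional items.
It vanishes on sets of size at most one and on nonadjacent pairs.
If $U=e_j$, a charge is unavoidable when offer $j$ is active and the $d_j$ earlier offers for $U$ are not.
Matching whenever possible incurs no other charge.
Thus $\lambda(e_j)=w_j2^{-d_j-1}=2$.

\emph{Stage 2} has $r$ offers for each item $a$, each paying $u_a$.
Here $r$ is minimal with $\rho:=2^{-r}\leq1/(2000n^4)$.
Suppose that the set $S$ enters this stage, and let $S'\subseteq S$ contain the items none of whose $r$ offers is active.
Since $\lambda$ is monotone, it is optimal to accept all offers, so $S$ is worth $\sum_{a\in S}u_a-\EE\lambda(S')$.
A given pair in $S$ equals $S'$ with probability $\rho^2(1-\rho)^{|S|-2}$, and $|S'|\geq3$ with probability at most $(n\rho)^3/6$.
Therefore
\[
\big|\EE\lambda(S')-2e(S)\rho^2\big|\leq4n^2\rho^3+86n^4\rho^3\leq0.045\rho^2.
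\]

\emph{Stage 1} goes through the vertices in order.
A chance vertex $a$ gets one offer paying $u_a$, which it is again optimal to accept.
A choice vertex $a$ gets $r$ offers paying $u_a-\rho^2$.
Let $S$ be the set of items that remain and $n'$ the number of chance vertices.
The expected number of matched choice vertices is $n-n'/2-\EE|S|$.
So the total expected pay is within $0.045\rho^2$ of
\[
M_1-\rho^2\,\EE\,\Pi(S),\qquad\text{where}\quad M_1:=\sum_au_a-\rho^2(n-n'/2-g).
\]

For no-instances $\EE\,\Pi(S)\geq1/2$.
For yes-instances we can follow a winning strategy unless all offers of some choice vertex are inactive.
This has probability at most $n\rho$, and $\Pi\leq5n$, so $\EE\,\Pi(S)\leq0.0025$.
The claim follows with $M_0:=M_1-\rho^2/4$ and $\delta:=\rho^2/5$.
\end{proof}

\subsection{Perturbing the Prior}

Fix a matching problem from Lemma~\ref{lem:matching}, and let $T:=J+1$ and $K:=n+T$.
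The first $n$ arms are the items.
The other $T$ arms are \emph{dummies} with weight $0$; matching a dummy means skipping an offer.
We set $W(i,0):=W(i,T):=0$ and
\[
p:=\frac1T,\qquad
\beta:=\frac{1-p}{2-p}\in\Big[\frac13,\frac12\Big),\qquad
q:=1-\beta,\qquad
\kappa:=2\beta.
\]
Then $q(1-p)=\beta$, $\kappa=1-qp$, and $\kappa^T\geq1/4$.

Arm $i$ gets the prior $(1-\zeta)b+\zeta g_i$, where $b$ is a common \emph{base prior} and $\zeta$ is small.
Let $V_0(\pi)$ be the value of $\pi$ when all arms have prior $b$, with maximum $V_0^*$.
Let $V_i(\pi)$ be its value when arm $i$ has prior $g_i$ and the others have prior $b$.

\begin{lemma}[Perturbation]\label{lem:perturbation}
Let $C\in\mathbb R$, $\alpha>0$, and $A\geq1$.
Suppose that each deterministic policy $\pi$ has a number $d(\pi)\geq0$ and a matching strategy $\sigma_\pi$ with
\begin{align}
V_0(\pi)&\leq V_0^*-p\,d(\pi)/5,\label{eq:zeroth}\\
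\textstyle\sum_i\big(V_i(\pi)-V_0(\pi)\big)&\leq C+\alpha M(\sigma_\pi)+A\,d(\pi).\label{eq:first}
\end{align}
Suppose that both are equalities for some $\pi$ with $d(\pi)=0$ and $M(\sigma_\pi)=M^*$.
Put $\zeta:=\min\{p/(5A),\ \alpha\delta/(4K^2T)\}$ and $v:=V_0^*+\zeta C$. Then for all deterministic $\pi$,
\begin{equation}\label{eq:transfer}
V(\pi)\leq v+\zeta\alpha\big(M(\sigma_\pi)+\delta/4\big)
\qquad\text{and}\qquad
V^*\geq v+\zeta\alpha\big(M^*-\delta/4\big).
\end{equation}
\end{lemma}
\begin{proof}
The value is multilinear in the priors of the arms and lies in $[0,T]$.
As a function of $\zeta$, its derivative at $0$ is the left side of \eqref{eq:first},
and its second derivative is at most $2K^2T$ in absolute value.
So the first-order expansion has error at most $K^2T\zeta^2\leq\zeta\alpha\delta/4$.
Insert \eqref{eq:zeroth} and \eqref{eq:first}, and use $\zeta A\leq p/5$.
\end{proof}

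In particular, $V^*$ lies above $v+\zeta\alpha M_0$ for yes-instances and below it for no-instances,
in both cases by at least $3\zeta\alpha\delta/4$.

\subsection{Hardness}

\begin{theorem}[Bernoulli Bandits]\label{thm:bernoulli}
Deciding whether the value $V^*$ of a Bernoulli bandit problem exceeds a given rational number is PSPACE-complete.
\end{theorem}
\begin{proof}
Membership is Remark~\ref{rem:properties}(iii).
For hardness we verify the conditions of Lemma~\ref{lem:perturbation}.
The base prior gives mean $1$ with probability $p$ and mean $\beta$ otherwise.
A policy is \emph{regular} iff it opens a new arm at the start and after each failure, and repeats its arm after each success.
Let $d(\pi)$ be the probability under the base prior that $\pi$ ever takes an irregular action.
Let $\tilde\pi$ be a regular policy that agrees with $\pi$ until then.

\emph{The base problem.}
Let $\EE_\beta$ be the expectation when all arms have mean $\beta$.
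Relative to this measure, a history has density $\prod_iL_i$ under the base prior.
Here $L_i=1-p$ if arm $i$ has failed, and $L_i=1-p+p\beta^{-j}\geq1$ if it has had $j$ successes and no failure.
Let $F$ be the number of failures before step $t$.
The probability of a failure at step $t$ is
\begin{equation}\label{eq:failure}
\EE_\beta\Big[\beta\prod_{i\neq a_t}L_i\Big]\geq\EE_\beta\big[\beta(1-p)^F\big].
\end{equation}
The inequality holds for each history, with equality as long as all actions are regular.
The right side does not depend on the policy, because $F$ is binomial under $\EE_\beta$.
So all regular policies are optimal.

The conditional failure probability is $q$ for an arm that has failed, $\beta$ for a new arm,
and at most $\beta/(1+p)$ for an opened arm that has not failed.
These numbers differ by at least $p/5$.
A history on which $\pi$ takes its first irregular action therefore contributes at least $p/5$ times its probability to the slack in \eqref{eq:failure}.
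This proves \eqref{eq:zeroth}.

\emph{The matching strategy.}
To define $\sigma_\pi$, run $\tilde\pi$ and let step $j$ be a failure iff offer $j$ is active.
Match an active offer $j$ with the arm that is opened at step $j+1$.
Under the base prior, a run of $j$ successes and one failure on a new arm has probability $(1-p)\beta^jq=\beta^{j+1}$.
So each reward sequence of length $t-1$ that ends in a failure has probability $\beta^{t-1}$ under $\tilde\pi$.
For $t\geq2$ this gives
\begin{equation}\label{eq:opening}
\PP(\tilde\pi\text{ opens $i$ at step $t$})=\kappa^{t-1}\,\PP(\sigma_\pi\text{ matches $i$ with offer $t-1$}).
\end{equation}

\emph{The perturbations.}
Suppose that a regular policy opens an arm of mean $\theta$ at step $t$ and that all other arms have prior $b$.
Its expected reward from then on is
\[
Q_t(\theta)=\sum_{j=1}^{T-t+1}\theta^j+\sum_{j=0}^{T-t-1}\theta^j(1-\theta)\,Q_{t+j+1}(b),
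\]
where $Q_t(f)$ denotes the integral of $Q_t$ against a signed measure $f$.
The polynomial $Q_t$ has degree exactly $T-t+1$.
Hence $1,Q_1,\ldots,Q_T$ are linearly independent on the $T+1$ points $\Theta:=\{j/(T+2):1\leq j\leq T+1\}$.
By solving a linear system we find, in polynomial time, signed measures $f_i$ on $\Theta$ of total mass $0$ with
\[
Q_t(f_i)=\kappa^{-(t-1)}\,W(i,t-1)\qquad(1\leq t\leq T).
\]
Let $g_0$ be uniform on $\Theta$ and $g_i:=g_0+\alpha f_i$.
We choose $\alpha>0$ of polynomial bit length such that all $g_i$ are nonnegative.

The prior of an arm has no effect until the arm is opened. Thus
\begin{equation}\label{eq:linear}
V_i(\tilde\pi)-V_0^*=\sum_t\PP(\tilde\pi\text{ opens $i$ at step $t$})\big(Q_t(g_i)-Q_t(b)\big).
\end{equation}
By \eqref{eq:opening} the sum over $i$ is $C+\alpha M(\sigma_\pi)$, where
\[
C:=\sum_t\PP(\text{an arm is opened at step $t$})\big(Q_t(g_0)-Q_t(b)\big).
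\]
This probability is $1$ for $t=1$ and $\kappa^{t-1}/2$ otherwise, whatever the regular policy.

If $d(\pi)=0$, then $\pi$ acts like $\tilde\pi$ on every reward sequence.
Otherwise $d(\pi)\geq\beta^T\geq3^{-T}$.
Since values lie in $[0,T]$, we get \eqref{eq:first} with $A:=2KT3^T$.
Equality holds for the regular policy that starts with a dummy and then follows an optimal matching strategy.
Finally, $V_0^*=Q_1(b)$, $C$, and $\zeta$ are computable in polynomial time.
\end{proof}

The margin in this proof is exponentially small.
With more than two reward values we can replace the polynomials $Q_t$ by piecewise linear functions, which are well conditioned.

\begin{theorem}[Inverse Polynomial Error]\label{thm:gap}
There is a constant $c_0$ such that computing $V^*$ within $N^{-c_0}$ is PSPACE-hard for bandit problems of size $N$.
\end{theorem}
\begin{proof}
An arm of type $y\in[0,1/2]$ pays $1-y$ with probability $q$ and $0$ otherwise.
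Its first positive reward \emph{reveals} its type, and zero rewards carry no information.
The base prior gives type $0$ with probability $p$ and type $1/2$ otherwise; its mean type is $c:=(1-p)/2$.
The \emph{shortfall} of a policy is the sum of $y$ over all pulls with positive reward.
The value is $qT$ minus the expected shortfall.

\emph{The base problem.}
Suppose that $j$ steps remain, the best revealed type is $y$, and at least $j$ arms are unrevealed, all with prior $b$.
The least expected shortfall is $qD_j(y)$, where $D_0=0$ and
\[
D_j=\min\{y+D_{j-1},\ c+\kappa D_{j-1}\}
=\kappa D_{j-1}+\min\{c,\ y+qpD_{j-1}\}.
\]
With $b_l:=1+(l-1)qp$ the solution is
\begin{equation}\label{eq:kinks}
D_j(y)=\sum_{l=1}^j\kappa^{j-l}\min\{c,\ b_ly\}.
\end{equation}
Indeed, $D_l=ly$ as long as $b_ly\leq c$.
From the first $l$ with $b_ly>c$ on, the last minimum in the recursion equals $c$, because $D_l$ is nondecreasing in $l$.

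Now call a policy \emph{regular} iff it pulls unrevealed arms until it finds type $0$ and then stays on that arm.
By \eqref{eq:kinks} regular policies are optimal under the base prior.
An irregular action loses at least $q\min\{1/2-c,\ c\}\geq p/4$ in the Bellman equation.
So \eqref{eq:zeroth} holds with $d(\pi)$ defined as before.

The perturbations will be supported in $(0,1/2)$.
Let $\tilde\pi$ follow $\pi$ until its first irregular action and be regular afterwards,
except that it follows the recursion for $D_j(y)$ once a type $y\in(0,1/2)$ is revealed.
That continuation is optimal when the other arms have prior $b$, and the prior of arm $i$ has no effect until $i$ is revealed.
Hence $V_i(\pi)\leq V_i(\tilde\pi)+T\,d(\pi)$, and also $V_0(\pi)\geq V_0^*-T\,d(\pi)$.

\emph{The matching strategy.}
To define $\sigma_\pi$, run $\tilde\pi$.
If offer $t$ is active, give it reward $1/2$ and match the arm pulled at step $t$; otherwise give it reward $0$.
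Every deterministic strategy arises in this way: pull the arm that it would match if offer $t$ were active.
Each reward sequence in $\{0,1/2\}^{t-1}$ has probability $\beta^{t-1}$, so
\[
\PP(\tilde\pi\text{ reveals $i$ at step $t$})=2q\kappa^{t-1}\,\PP(\sigma_\pi\text{ matches $i$ with offer $t$})\qquad(t<T).
\]
Equation \eqref{eq:linear} holds with `reveals' in place of `opens' and $Q_t(y):=-y-qD_{T-t}(y)$.
As before we obtain \eqref{eq:first} and its equality case, now with $A:=2KT$,
provided that $g_i=g_0+\alpha f_i$ where $f_i$ has mass $0$ and
\begin{equation}\label{eq:target}
Q_t(f_i)=W(i,t)/(2q\kappa^{t-1})\qquad(1\leq t\leq T).
\end{equation}

\emph{The perturbations.}
The kinks $y_l:=c/b_l$ for $l\leq T$ lie in $[1/8,c]$ and are at least $p/32$ apart.
Let $\eta:=p/100$, and let $\nabla_l$ put the masses $1,-2,1$ on $y_l-\eta,\ y_l,\ y_l+\eta$.
By \eqref{eq:kinks}, $Q_{T-j}(\nabla_l)$ equals $q\eta b_l\kappa^{j-l}$ if $l\leq j$ and $0$ otherwise.
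So for $1\leq j<T$ the measure
\[
\frac1{q\eta}\Big(\frac{\nabla_j}{b_j}-\kappa\frac{\nabla_{j+1}}{b_{j+1}}\Big)
\]
integrates $Q_{T-j}$ to $1$ and every other $Q_t$ to $0$.
Linear combinations of these measures solve \eqref{eq:target} with polynomially bounded masses.
Let $g_0$ be uniform on the $3T$ points used.
Then we can take $\alpha$ inverse polynomial, and so are $\zeta$ and the margin $3\zeta\alpha\delta/4$.
Each arm has $O(T)$ states, so $N$ is polynomial.
\end{proof}

\begin{corollary}[No Tractable Optimal Agent]\label{cor:agent}
Unless $\mathrm{PSPACE}=\mathrm{BPP}$,
no polynomial-time agent is Bayes-optimal on all Bernoulli bandit problems,
and no agent that runs in time polynomial in $N$ and $1/\varepsilon$ has value at least $V^*-\varepsilon$ on all bandit problems.
\end{corollary}
\begin{proof}
Either agent would give a policy $\pi$ with $V(\pi)\geq V^*-\zeta\alpha\delta/4$ in the corresponding construction.
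Averaging \eqref{eq:transfer} over its random bits yields $M(\sigma_\pi)\geq M^*-3\delta/4$.
So $M(\sigma_\pi)$ is at least $M_0+\delta/4$ for yes-instances and at most $M_0-\delta$ for no-instances.
We can run $\sigma_\pi$ in polynomial time, and polynomially many runs tell the two cases apart.
\end{proof}

The corollary covers every agent that optimizes a polynomial-time potential, bonus, or index, with any constant amount of lookahead.

\section{Near-Optimal Exploration in Polynomial Time}

In this section we show how close a polynomial-time agent can get.
Let $k:=\min\{K,T\}$, so that the minimax regret is of order $\sqrt{kT}$ for $K\geq2$.

\begin{theorem}[Approximation Scheme]\label{thm:scheme}
For every $\varepsilon>0$ there is an agent $\pi$ that runs in time polynomial in $N$ and satisfies, on every bandit problem,
\[
R(\pi)\leq R^*+\varepsilon\sqrt{kT}.
\]
\end{theorem}

We assume that $1/\varepsilon$ is a large integer and set
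\[
\Delta:=\sqrt{k/T},\quad
B:=\varepsilon^{-3},\quad
L:=\varepsilon^{-4},\quad
n:=\lceil Tk^{-3/4}\rceil,\quad
\chi:=k^{-5/8}.
\]
The constants in $O(\cdot)$ are absolute and those in $O_\varepsilon(\cdot)$ depend only on $\varepsilon$.
The term $o(1)$ vanishes as $k\to\infty$ for fixed $\varepsilon$, uniformly over problems, and we take $k$ to be large.
The agent rounds real numbers to polynomially many bits.

\subsection{Warm-Up}

\begin{lemma}[Warm-Up]\label{lem:warm}
With at most $\varepsilon^2T$ pulls and regret $O(\varepsilon)T\Delta$ we can find an arm $i_0$ and a number $v_0$ such that
\[
\EE(\theta^*-v_0-B\Delta)_++\EE(v_0-\theta_{i_0})_+\leq\big(O(\varepsilon)+o(1)\big)\Delta.
\]
\end{lemma}
\begin{proof}
If $K\geq\varepsilon^4T$, then $B\Delta\geq1$ and we take $v_0:=0$ and any arm.
Otherwise let $T':=\lfloor\varepsilon^2T/4\rfloor\geq K$ and do the following twice, independently:
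run MOSS for $T'$ steps, pick the arm used at a uniformly random step, and pull it $T'$ more times.
The regret is $O(\sqrt{KT'})=O(\varepsilon)T\Delta$.
Let $i_0$ be the picked arm with the larger posterior mean, and let $v_0$ be that mean.

Given the types, the gaps of the two picked arms are independent with expectation $O(\Delta/\varepsilon)$.
So their minimum exceeds $x$ with probability $O(\Delta^2/(\varepsilon x)^2)$, and the integral of this over $x\geq B\Delta$ is $O(\varepsilon)\Delta$.
A posterior mean has no larger mean square error than an empirical mean.
Hence both posterior means have expected error at most $1/\sqrt{T'}=o(1)\Delta$.
\end{proof}

\subsection{Search}

Let $\bar v:=v_0+B\Delta$.
The \emph{search problem} starts from the posterior after the warm-up, and states now include the number of pulls since then.
Only \emph{open} arms may be pulled.
An arm \emph{closes} after $t<n$ pulls if its posterior mean is below $v_0-\Delta(n/(t+1))^{2/3}$.
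Otherwise it closes after $n$ pulls and \emph{reports} the level $\lfloor(m(s)-v_0)/(\varepsilon\Delta)\rfloor$, clipped to $\{0,\ldots,L\}$.
A pull in state $s$ takes \emph{time} $1/T$ and has \emph{cost} $c(s):=(\bar v-m(s))_+/(T\Delta)$.
A strategy may stop whenever it likes. Its \emph{loss} is
\begin{equation}\label{eq:loss}
\text{total cost}+\varepsilon(L-\ell)(1-\text{total time})_+,
\end{equation}
where $\ell$ is the highest report, or $0$ if there is none.
Let $\LL^*$ be the least expected loss.
It is attained with at most $T$ pulls, and $\LL^*\leq B$.
The total time and the total cost of a single arm are at most
\[
\varsigma:=(B+3)n/T=O_\varepsilon(k^{-3/4}).
\]
Note that $\varsigma/\chi=o(1)$ and $k\chi^2=o(1)$.

\begin{lemma}[Reduction to Search]\label{lem:search}
A search strategy with expected loss at most $\LL^*+x$ gives a policy with regret at most $R^*+(x+O(\varepsilon)+o(1))T\Delta$.
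\end{lemma}
\begin{proof}
After the warm-up we plan for $T$ further steps; the real horizon ends earlier, which only lowers the regret.
The optimal regret for these $T$ steps has expectation at most $R^*$, since one could ignore the warm-up.

We follow the search strategy for at most $T$ steps.
Then we commit to the arm with the highest report, or to $i_0$ if $\ell=0$.
The value is at least $T\bar v-T\Delta(\LL^*+x)-T\,\EE(v_0-\theta_{i_0})_+$.

Conversely, any policy $\pi$ defines a search strategy, which simulates the pulls of closed arms by sampling from their posteriors.
Draw the reward sequence of each arm in advance, let $m_{i,t}$ be the posterior mean of arm $i$ after $t$ pulls, and put
\[
Y_i:=\max_{0\leq t\leq n}\big((t+1)/n\big)^{2/3}|\theta_i-m_{i,t}|.
\]
Let $Y$ be the maximum of $Y_i$ over the arms that $\pi$ pulls.
For each such arm that is closed,
\[
\min\{\theta_i,\bar v\}\leq v_0+(\ell+1)\varepsilon\Delta+BY.
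\]
For an arm that has reported, this follows from $|\theta_i-m_{i,n}|\leq Y$.
For an arm that closed early, either $Y\leq\Delta$ and $\theta_i\leq v_0$, or $Y>\Delta$ and $\bar v\leq v_0+BY$.
Summing over the pulls of open and closed arms, the value of $\pi$ is at most
\[
T\bar v-T\Delta\LL^*+T\,\EE\big[(\theta^*-\bar v)_++\varepsilon\Delta+BY\big].
\]

By Lemma~\ref{lem:warm} it remains to show $\EE Y=o(1)\Delta$.
In the $L^{12}$ norm, $\theta_i-m_{i,t}$ is at most twice the error of the empirical mean, and hence $O((t+1)^{-1/2})$.
By Doob's inequality the same holds for $\sup_{t'\geq t}|\theta_i-m_{i,t'}|$.
Summing over dyadic ranges of $t+1$ gives $\|Y_i\|_{12}=O(n^{-1/2})=O(k^{-1/8}\Delta)$.
Whether $\pi$ ever pulls arm $i$ is independent of $Y_i$, and $\pi$ pulls at most $k$ arms.
So $\EE Y^{12}\leq k\max_i\EE Y_i^{12}$ and $\EE Y=O(k^{1/12-1/8}\Delta)$.
\end{proof}

\subsection{Rounds}

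A \emph{sprint} pulls an arm until it closes.
An open arm is \emph{$\ell$-calm} iff a sprint would report a level above $\ell$ with probability less than $\chi$.
It is then calm for all higher levels as well.
We start the search with \emph{opening sprints}: while some open arm is not calm for the highest report so far, we sprint it.
Each sprint raises the level with probability at least $\chi$, so we expect at most $L/\chi$ of them.
Their expected time and cost are $o(1)$.
Let $\ell_0$ be the resulting level.

A \emph{move} at level $\ell$ pulls an $\ell$-calm arm once, and sprints it if it is then open and not $\ell$-calm.
The move \emph{fires} iff it produces a report above $\ell$.
For $\ell\leq j<L$ let $p_j(s)<\chi$ be the probability that the move from state $s$ reports a level above $j$, and let $p_L:=0$.
Let $P_\ell(\cdot\mid s)$ be the law of its pulls and its final state, given that it does not fire.
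The move has the \emph{signature}
\[
x_\ell(s):=\Big(c(s),\ 1/T,\ \big(-\ln(1-p_j(s))\big)_{\ell\leq j<L}\Big).
\]
We call these coordinates cost, time, and \emph{hazards}.

The \emph{round game} lasts $D$ rounds.
A round is labelled by the sequence $u=(\ell_0,\ldots,\ell)$ of levels so far.
During the round the agent makes any number of moves at level $\ell$.
Each move updates the arm by $P_\ell$ and adds its signature to a vector $z_u$.
Each move also tosses an independent \emph{coin}, which shows a level above $j$ with probability $p_j(s)$ and shows $\ell$ if it does not fire.
The coins are disclosed when the round ends, and the next level is the maximum of $\ell$ and the coins.
Given the moves, the next level is therefore at most $j$ with probability $\exp(-z_{u,j})$.
The loss is \eqref{eq:loss}, evaluated at the final level and at the total cost and time in the signatures.

Fix an arm and a round.
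From any calm state, the probability that one of its remaining coins fires is less than $\chi$.
So the expected number that fire is at most $\chi/(1-\chi)\leq2\chi$.
Since hazards are at most $2p_\ell(s)$ and $\varsigma\leq\chi$, at every point in the round
\begin{equation}\label{eq:small}
\text{the arm's expected remaining contribution to each coordinate of $z_u$ is at most $4\chi$.}
\end{equation}

The round game can be played on the real arms.
We carry out each move for real.
If it fires, we take the report as the coin, draw the transition from $P_\ell$ privately, and simulate all later moves of this arm.
Coins and transitions then have the required joint law.

\begin{lemma}[Reduction to Rounds]\label{lem:rounds}
There is $D=O_\varepsilon(1)$ for which the following hold, with losses averaged over the opening sprints.
\begin{enumerate}[(i)]
\item A round strategy with expected total hazard $O_\varepsilon(1)$ gives a search strategy whose expected loss is larger by at most $o(1)$.
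\item Some round strategy keeps all coordinates of all $z_u$ in $[0,1]$ and has expected loss at most $\LL^*+2\varepsilon+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Play the strategy on the real arms.
In expectation $O_\varepsilon(1)$ real moves fire.
Each sprint fires with probability at least $\chi$, so we expect $O_\varepsilon(1/\chi)$ sprints, of total time and cost $o(1)$.
An arm that has fired accounts for at most $\varsigma$ simulated time, and one of its simulated coins fires with probability at most $D\chi$.
Thus real and nominal cost and time differ by $o(1)$ in expectation, and the final levels differ with probability $o(1)$.

(ii) Let $\pi$ be an optimal search strategy with at most $T$ pulls, and let $\eta:=\varepsilon/L$.
We play the round game on the real arms and record all pulls, including those of sprints.
When $\pi$ asks for a pull that is already recorded, we replay it.
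Otherwise we make a move on that arm and feed $\pi$ from the transition, as if the coin had not fired.
We end the round when $\pi$ stops or $\|z_u\|_\infty\geq\eta$.
Signatures are $o(1)$, so $\|z_u\|_\infty\leq\eta+o(1)$.

If coins have fired, we put the real pulls of those arms into the record and rewind $\pi$ to the first move that fired.
After rewinding, $\pi$ has seen only real pulls.
Every move that is not rewound corresponds to a pull of $\pi$ with the same cost.
At most $L$ rounds have a coin that fires, so the rewound moves cost at most $\varepsilon+o(1)$.
Our level is at least the highest report seen by $\pi$.
Our time is at least that of $\pi$ minus the time of the sprints, which has expectation $o(1)$ as in (i).

It remains to bound the probability that $\pi$ has not stopped after $D$ rounds.
The moves that are not rewound have expected cost at most $B$ and time at most $1$.
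They include at most $L$ coins that fire, so the sum of their largest hazards has expectation at most $2L$.
Hence the expected number of rounds needed is at most $D':=L+1+(B+1+2L)/\eta$.
With $D:=\lceil BD'/\varepsilon\rceil$ we run out of rounds with probability at most $\varepsilon/B$, and this adds at most $B$ to the loss.
\end{proof}

\subsection{Separating the Arms}

Fix the outcome of the opening sprints.
The labels $u$ form a tree of size $O_\varepsilon(1)$.
We \emph{unfold} a round strategy over this tree:
after the round at $u$, we continue an independent copy for each possible next level, with the coins conditioned on that level.
(If a level has probability $0$ and the strategy does not say what to do, the copy stops.)
This gives a random vector $z=(z_u)_u$ of dimension $d=O_\varepsilon(1)$.

The hazards in $z$ assign a probability to each sequence of levels, and the costs and times assign it a loss.
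Let $G(z)$ be the sum over all sequences of probability times loss.
By the tower rule, the expected loss of the strategy is $\EE\,G(z)$.
The probabilities are products of differences of terms $\exp(-z_{u,j})$, so they are bounded and Lipschitz.
The losses are Lipschitz too.
Hence there is $H=O_\varepsilon(1)$ such that
\begin{equation}\label{eq:lipschitz}
|G(z)-G(\bar z)|\leq H\|z-\bar z\|_\infty\qquad\text{for all $z\geq0$ and $\bar z\in[0,1]^d$.}
\end{equation}

A round strategy is \emph{separable} iff each arm decides whether to move again using only $u$, its own state, and private randomness.
Let $Z$ be the set of the vectors $\EE z$ of separable strategies.
Write $\mu_{u,s}$ and $\nu_{u,s}$ for the probabilities that an arm moves from $s$ and ends in $s$ in the unfolded round $u$, which has level $\ell$.
Separable strategies correspond to the nonnegative solutions of
\[
\mu_{u,s}+\nu_{u,s}=\nu_{\mathrm{parent}(u),s}+\sum_{s'}\mu_{u,s'}P_\ell(s\mid s'),
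\]
where $\mu_{u,s}=0$ unless $s$ is $\ell$-calm, and the parent term at the root is the initial state.
Thus $Z$ is a linear image of a polytope described by polynomially many constraints.

Let $\xi:=\varepsilon/H$ and fix a finite $\xi$-net of $[0,1]^d$ in the maximum norm.
Call a net point \emph{feasible} iff it is within $2\xi$ of $Z$.
Since $0\in Z$, feasible points exist.
Let $\hat z$ minimize $G$ among them.

\begin{lemma}[Separable Strategies Suffice]\label{lem:separable}
~
\begin{enumerate}[(i)]
\item In polynomial time we can find a separable strategy with expected total hazard $O_\varepsilon(1)$ and expected loss at most $G(\hat z)+2\varepsilon+o(1)$.
\item Every round strategy with $z\in[0,1]^d$ has expected loss at least $G(\hat z)-\varepsilon-o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) One linear program per net point finds $\hat z$ and a separable strategy with $\|\EE z-\hat z\|_\infty\leq2\xi$.
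Each coordinate of $z$ is a sum of independent contributions of the arms, with total mean at most $1+2\xi$.
By \eqref{eq:square} and \eqref{eq:small} its variance is $O(\chi)$.
Now apply \eqref{eq:lipschitz}.

(ii) Fix $y\in\mathbb R^d$ with $\|y\|_1=1$.
Let $\psi_u(s)$ be the largest expected contribution to $\langle y,z\rangle$ that a single arm in state $s$ can make in the subtree at $u$.
Then $0\leq\psi_u\leq4\chi$ by \eqref{eq:small}, and the sum of $\psi_{\mathrm{root}}$ over the initial states is $\max_{z'\in Z}\langle y,z'\rangle$.
The Bellman inequalities are
\[
\psi_u(s)\geq\sum_{u'\text{ child of }u}\psi_{u'}(s)
\qquad\text{and}\qquad
\psi_u(s)\geq\langle y_u,x_\ell(s)\rangle+\EE[\psi_u(s')\mid s].
\]
Let $X_{u,i}$ be the sum of $\psi_u(s')-\EE[\psi_u(s')\mid s]$ over the moves $s\to s'$ of arm $i$ in round $u$.
Adding the second inequality over all moves and the first at the end of each round gives
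\begin{equation}\label{eq:dual}
\langle y,z\rangle\leq\max_{z'\in Z}\langle y,z'\rangle+\sum_{u,i}X_{u,i}.
\end{equation}

The variable $X_{u,i}$ is the sum of three terms:
the total change of $\psi_u$, the arm's contribution to $\langle y_u,z_u\rangle$, and the total slack in the second Bellman inequality.
By \eqref{eq:small} the expected remaining slack is always at most $8\chi$.
So \eqref{eq:square} gives
\[
\EE X_{u,i}^2=O(\chi^2)\,\PP(\text{arm $i$ moves in round $u$}).
\]
The $X_{u,i}$ are orthogonal, being sums of disjoint sets of martingale differences.
At most $k$ arms move in a round, because its time is at most $1$.
Hence the last sum in \eqref{eq:dual} has second moment $O_\varepsilon(k\chi^2)=o(1)$.

If a net point $\bar z$ is not feasible, then by convexity some $y$ as above has
$\langle y,\bar z\rangle>\max_{z'\in Z}\langle y,z'\rangle+2\xi$.
By \eqref{eq:dual} and Chebyshev's inequality, $z$ is within $\xi$ of $\bar z$ with probability $o(1)$.
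There are $O_\varepsilon(1)$ net points.
So with probability $1-o(1)$ the vector $z$ is within $\xi$ of a feasible one, and then $G(z)\geq G(\hat z)-\varepsilon$.
The claim follows since $G=O_\varepsilon(1)$ on $[0,1]^d$.
\end{proof}

\begin{algorithm}
\begin{algorithmic}[1]
\If{$k\leq k_0(\varepsilon)$}
  \State follow the Bayes-optimal policy
\Else
  \State run the warm-up and the opening sprints
  \State compute the separable strategy of Lemma~\ref{lem:separable}(i)
  \State play it on the real arms for $D$ rounds
  \State commit to the arm with the highest report, or to $i_0$ if no report is positive
\EndIf
\end{algorithmic}
\caption{The Approximation Scheme (halted after $T$ pulls)}
\label{alg:scheme}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
The agent is Algorithm~\ref{alg:scheme}.
By Lemmas~\ref{lem:rounds} and~\ref{lem:separable}, its search has expected loss at most $\LL^*+5\varepsilon+o(1)$.
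By Lemma~\ref{lem:search}, its regret is at most $R^*+(O(\varepsilon)+o(1))\sqrt{kT}$.
Choose $k_0(\varepsilon)$ such that the $o(1)$ term is at most $\varepsilon$ for $k>k_0$.
If $k\leq k_0$, then the number of arms or the horizon is constant, and dynamic programming finds the Bayes-optimal policy in time $N^{O(k_0)}$.
Finally, rescale $\varepsilon$.
\end{proof}

On any family of problems whose Bayes-optimal regret is a constant fraction of the minimax regret,
Theorem~\ref{thm:scheme} gives regret $(1+\varepsilon)R^*$.
On any family whose optimal reward per time step is bounded away from $0$, it gives value $(1-\varepsilon)V^*$.

\section{Discussion}

An exploration potential whose greedy agent is exactly optimal does exist, namely $\EP^*$.
Our results show that, unless $\mathrm{PSPACE}=\mathrm{BPP}$, no potential is both exactly optimal and tractable, even for Bernoulli bandits.
The difficulty does not come from correlated arms or from inference, since all posteriors in our constructions are easy to compute.
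It comes from the horizon.

The proof also shows why geometric discounting escapes.
With a discount factor $\gamma$ and an unlimited supply of arms we would have $Q_t=\gamma^{t-1}Q_1$.
The weight matrix would have rank one, and the matching problem would be solved by sorting the arms.
A finite horizon makes the functions $Q_t$ linearly independent, and then every weight matrix is possible.

Our results have limits.
The hard priors differ between arms and are not Beta priors.
For Bernoulli rewards we prove hardness only at exponentially small error.
The approximation scheme is not practical, because its running time grows very quickly with $1/\varepsilon$.
Its error is additive, so it says little when $R^*$ is much smaller than $\sqrt{kT}$.

Several questions remain open.
Is optimal exploration still hard when all arms have the same prior?
Do Bernoulli bandits admit a fully polynomial approximation scheme?
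Can a polynomial-time agent achieve regret $(1+\varepsilon)R^*$ on every problem with independent arms?

\end{document}
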